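# A Short Proof of the LR-MVL Theorem via Backfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Low Rank Multi-View Learning (LR-MVL), due to Dhillon, Foster and Ungar, learns word embeddings by alternating two canonical correlation analyses. Its main theorem says that, for text from a rank $k$ hidden Markov model, this procedure has a unique fixed point, which is the dictionary one would get from the unreduced contexts. We derive the theorem from a dimension count and two uses of a one-line identity, the backfitting equation of additive regression. The proof needs no whitening, no matrix inverses and no linear model for the hidden state. It also covers the limit in the sample size. Uniqueness holds up to column signs and among fixed points whose $k$ canonical correlations do not vanish, and we show that neither qualification can be removed.

## 1 Introduction and Related Work

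Spectral methods have become a standard way to learn word representations from unlabeled text, in part because one can say exactly what they estimate. LR-MVL [1] is an early example, developed further in [2, 3]. It compresses the context of a word twice. A dictionary first maps each context word to $k$ dimensions, and Canonical Correlation Analysis (CCA) between the left and right contexts then keeps $k$ dimensions on each side. Theorem 1 of [1] says that, under a hidden Markov model (HMM), these compressions lose nothing.

Earlier arguments of this kind belong to two families, one for each compression:

1. *Reducing views*: Foster, Kakade and Zhang [4] show that the top canonical variates of two views suffice for linear prediction. The shortest proof we know is given by Lu and Foster [5, Section 2.2]. It whitens the views, factors their covariances through the hidden state, and matches the singular subspaces with the ranges of the factors. It then checks that the discarded directions are uncorrelated with both the target and the retained directions. Lemma 1 of [1], which assumes a linear hidden state model, is a result of this type.

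2. *Reducing words*: Spectral algorithms for HMMs [6, 7, 8] project each observation to $k$ dimensions. They use a rank argument to identify an observable subspace with one defined by the model.

The route taken in [1] is to pass from the HMM to the linear model, establish its Lemma 1 there, and then carry that lemma over to the reduced words.¹

In this paper we show that both compressions are instances of one identity. When a variable is regressed on a sum of blocks, each block's component is the regression on that block of whatever the other components leave over. We take the blocks to be single words, and then to be the two contexts. The discarded directions never appear, and the hidden state is used only to bound two ranks. The identity is the classical backfitting equation [9, 10], and the dimension count is in the spirit of [6, 7]. Our contribution is the observation that together they give the whole theorem.

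Section 2 recalls CCA, Section 3 states the results, Section 4 proves them, and Section 5 concludes. The supplementary material gives an example concerning uniqueness, on which the proof does not depend.

## 2 Brief Review: CCA Between Subspaces

CCA [11] depends on a view only through the span of its coordinates. We therefore treat a view as a finite dimensional space $\mathcal X$ of random variables, with inner product $\langle x,y\rangle=\mathbb E[xy]$ (uncentered, as in [1]) and orthogonal projection $P_{\mathcal X}$.

The CCA of $\mathcal X$ and $\mathcal Y$ is the singular value decomposition

$$\langle x,y\rangle=\sum_{i=1}^r\sigma_i\langle x,x_i\rangle\langle y,y_i\rangle\qquad(x\in\mathcal X,\ y\in\mathcal Y).\tag{1}$$

Here $r$ is the *rank* of the pair, $\sigma_1\ge\dots\ge\sigma_r>0$ are its *correlations*, and the orthonormal families $x_i\in\mathcal X$ and $y_i\in\mathcal Y$ are its *variates*. Two facts can be read off from (1).

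- **(C1)** The $x_i$ span $P_{\mathcal X}\mathcal Y$ and the $y_i$ span $P_{\mathcal Y}\mathcal X$. Also $P_{\mathcal X}y_i=\sigma_ix_i$ and $P_{\mathcal Y}x_i=\sigma_iy_i$, so $y_i$ is an eigenvector of $P_{\mathcal Y}P_{\mathcal X}$ with eigenvalue $\sigma_i^2$.
- **(C2)** The CCA is unchanged if the views are shrunk to subspaces that still contain $P_{\mathcal X}\mathcal Y$ and $P_{\mathcal Y}\mathcal X$.

For data matrices, sample averages replace $\mathbb E$. We write $CCA_k(\mathbf X,\mathbf Y)$ for the two matrices of coefficients of the top $k$ variates, and $CCA_k(\mathbf X,\mathbf Y)_{right}$ for the second of them.

## 3 The Fixed Point of LR-MVL

### 3.1 One Pass of LR-MVL

The data are $n$ consecutive windows $(w_{t-h},\dots,w_{t+h})$ of a text over $v$ words. The $n\times v$ matrix $\mathbf W$ holds the indicators of the central words. The $n\times hv$ matrices $\mathbf L$ and $\mathbf R$ hold those of the $h$ words on each side.

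A *dictionary* is a $v\times k$ matrix $\mathbf B$ of rank $k$, whose columns we regard as functions of a word. The matrix $\tilde{\mathbf B}_h=\mathbf I_h\otimes\mathbf B$ applies it to each word of a context.² One pass turns $\mathbf B$ into a new dictionary $F_n(\mathbf B)$ in two steps:

- Correlate the reduced contexts: $[\mathbf\Phi_L,\mathbf\Phi_R]=CCA_k(\mathbf L\tilde{\mathbf B}_h,\mathbf R\tilde{\mathbf B}_h)$.
- Correlate the result with the words: $F_n(\mathbf B)=CCA_k([\mathbf L\tilde{\mathbf B}_h\mathbf\Phi_L,\ \mathbf R\tilde{\mathbf B}_h\mathbf\Phi_R],\mathbf W)_{right}$.

### 3.2 Theoretical Properties of the Fixed Point

We use the three assumptions of [1]. The ranks and correlations in them are population quantities.

**Assumption 1.** *The text is generated by an HMM whose transition matrix $T$ and observation matrix $O$ have rank $k$.*

The number of states is finite but may exceed $k$. We do not need the further condition in [1] that $T$ and $O$ share a domain. As is implicit there when sample limits are equated with expectations, the chain is stationary and ergodic, and every word has positive probability.

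**Assumption 2.** *Each of the pairs $(\mathbf L,\mathbf W)$, $(\mathbf L,\mathbf R)$ and $(\mathbf W,\mathbf R)$ has rank $k$.*

**Assumption 3.** *The pair $([\mathbf L,\mathbf R],\mathbf W)$ has $k$ distinct correlations.*

Assumption 3 determines each variate of this pair up to its sign, which CCA always leaves free.

**Definition 1.** *We write $\mathbf X_1\approx\mathbf X_2$ if, with suitable column signs, the two matrices almost surely have the same limit as $n\to\infty$.*

**Definition 2.** *A dictionary $\mathbf B$ is a fixed point if $F_n(\mathbf B)\approx\mathbf B$. It is degenerate if the $k$th correlation found in the second step tends to zero almost surely.*

In the degenerate case the second step is asked for $k$ correlated directions, and in the limit it has fewer.

**Lemma 1** (Backfitting). *Let $\mathcal X=\mathcal X_1+\dots+\mathcal X_m$, where the sum need not be direct. For every view $\mathcal Y$,*

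$$P_{\mathcal X}\mathcal Y\ \subseteq\ \sum_{i=1}^m P_{\mathcal X_i}\Big(\mathcal Y+\sum_{j\ne i}\mathcal X_j\Big).$$

Thus a regression uses only the part of each block that is correlated with the target or with the other blocks. This is enough to give Theorem 1 of [1].

**Theorem 1.** *Under Assumptions 1, 2 and 3 there is a nondegenerate fixed point $\mathbf A$, unique up to column signs. It satisfies*

$$F_n(\mathbf A)\ \approx\ \mathbf A\ \approx\ CCA_k([\mathbf L,\mathbf R],\mathbf W)_{right}.$$

The statement in [1] mentions neither signs nor degeneracy. Signs are plainly undetermined, and the supplementary material shows that uniqueness is false if degenerate fixed points are counted.

## 4 Proofs

### 4.1 Proof of Lemma 1

For $y\in\mathcal Y$, write $P_{\mathcal X}y=z_1+\dots+z_m$ with $z_i\in\mathcal X_i$. The residual $y-\sum_jz_j$ is orthogonal to $\mathcal X_i$, so $z_i=P_{\mathcal X_i}\big(y-\sum_{j\ne i}z_j\big)$. ∎

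### 4.2 Proof of Theorem 1

Let $\mathcal W_t$ be the space of functions of $w_t$. The three views are

$$\mathcal L=\mathcal W_{-h}+\dots+\mathcal W_{-1},\qquad\mathcal W=\mathcal W_0,\qquad\mathcal R=\mathcal W_1+\dots+\mathcal W_h.$$

#### 4.2.1 The fixed point equation

**Counting dimensions.** Let $s_t$ be the hidden state. If $y$ depends only on words other than $w_0$, then $\langle f(w_0),y\rangle=\mathbb E[(Of)(s_0)\,y]$. If $x$ depends on words up to time $t$ and $y$ on later words, then

$$\langle x,y\rangle=\sum_{a,a'}\mathbb E[x\,1_{s_t=a}]\;T_{aa'}\;\mathbb E[y\mid s_{t+1}=a'].$$

These two forms factor through $O$ and $T$, so they have rank at most $k$. It follows that

$$\mathcal A_0:=P_{\mathcal W}(\mathcal L+\mathcal R)=P_{\mathcal W}\Big(\sum_{0<|t|\le2h}\mathcal W_t\Big),\tag{2}$$

$$\mathcal L^*:=P_{\mathcal L}\mathcal R=P_{\mathcal L}(\mathcal W+\mathcal R),\qquad\mathcal R^*:=P_{\mathcal R}\mathcal L=P_{\mathcal R}(\mathcal W+\mathcal L).\tag{3}$$

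Indeed, in each case the first space lies in the second, the first has dimension at least $k$ by Assumption 2, and the second has dimension at most $k$.

Let the columns of $\mathbf A$ be the $k$ word variates of $(\mathcal L+\mathcal R,\mathcal W)$. By (C1) they span $\mathcal A_0$. Let $\mathcal A_t$ be the span of the same functions applied to $w_t$. The contexts reduced by $\mathbf A$ are then $\mathcal L_A=\mathcal A_{-h}+\dots+\mathcal A_{-1}$ and $\mathcal R_A=\mathcal A_1+\dots+\mathcal A_h$.

**The first CCA.** By (2) and stationarity, $P_{\mathcal W_t}$ maps the space of every other word of the window into $\mathcal A_t$. Lemma 1, with single words as blocks, gives

$$P_{\mathcal L}\mathcal R\subseteq\mathcal L_A,\qquad P_{\mathcal R}\mathcal L\subseteq\mathcal R_A.$$

By (C2), the pair $(\mathcal L_A,\mathcal R_A)$ has the same CCA as $(\mathcal L,\mathcal R)$. So it has rank $k$, and its variates span $\mathcal L^*$ and $\mathcal R^*$.

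**The second CCA.** Lemma 1 with the blocks $\mathcal L$ and $\mathcal R$, together with (3), gives

$$P_{\mathcal L+\mathcal R}\mathcal W\subseteq\mathcal L^*+\mathcal R^*.\tag{4}$$

By (C2), the pair $(\mathcal L^*+\mathcal R^*,\mathcal W)$ has the same CCA as $(\mathcal L+\mathcal R,\mathcal W)$. Hence, in the population, a pass started from $\mathbf A$ returns $\mathbf A$.

#### 4.2.2 The sample limit

By the ergodic theorem, the sample inner product on the finite dimensional space $\mathcal L+\mathcal W+\mathcal R$ converges almost surely to the population one. So the sample projection $P^n_{\mathcal X}$ onto any fixed subspace converges to $P_{\mathcal X}$. Recall also that the eigenspace of an isolated group of eigenvalues depends continuously on the matrix.

Since $(\mathcal L_A,\mathcal R_A)$ has rank exactly $k$, the spans $\mathcal L_n^*,\mathcal R_n^*$ of its top $k$ sample variates converge to $\mathcal L^*,\mathcal R^*$. Put $\mathcal S_n=\mathcal L_n^*+\mathcal R_n^*\subseteq\mathcal L+\mathcal R$ and let $y\in\mathcal W$. Then $P^n_{\mathcal S_n}y$ is the point of $\mathcal S_n$ nearest to $P^n_{\mathcal L+\mathcal R}y$ in the sample norm. The latter tends to $P_{\mathcal L+\mathcal R}y$, which by (4) is a limit of points of $\mathcal S_n$. Hence $P^n_{\mathcal S_n}y\to P_{\mathcal L+\mathcal R}y$.

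Thus the operators $P^n_{\mathcal W}P^n_{\mathcal S_n}$ and $P^n_{\mathcal W}P^n_{\mathcal L+\mathcal R}$ on $\mathcal W$ both tend to $P_{\mathcal W}P_{\mathcal L+\mathcal R}$. The top $k$ eigenvalues of this limit are positive, and they are simple by Assumption 3. So the top $k$ eigenvectors of both operators converge, up to sign, to the columns of $\mathbf A$. This proves both relations in the theorem, and shows that $\mathbf A$ is nondegenerate.

#### 4.2.3 Uniqueness

Let $\mathbf B$ be a nondegenerate fixed point. Choose a sample path on which the inner products converge, $F_n(\mathbf B)\to\mathbf B$, and the $k$th correlation of the second step stays away from zero along a subsequence. By (C1), each column of $F_n(\mathbf B)$ has the form $P^n_{\mathcal W}(x_i/\sigma_i)$, and $x_i/\sigma_i\in\mathcal L+\mathcal R$ is bounded along that subsequence. Taking a limit point puts each column of $\mathbf B$ in $P_{\mathcal W}(\mathcal L+\mathcal R)=\mathcal A_0$.

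So $\mathbf B$ and $\mathbf A$ have the same column space. A pass depends on its dictionary only through this space, and therefore $\mathbf B\approx F_n(\mathbf B)\approx F_n(\mathbf A)\approx\mathbf A$. ∎

## 5 Summary and Conclusion

We proved the LR-MVL theorem by counting dimensions and applying the backfitting equation, once to words and once to contexts. Lemma 1 of [1] was not used. It follows from the same argument, with $\mathcal L,\mathcal R$ in place of $\mathcal L_A,\mathcal R_A$.

The proof also shows how quickly the population iteration settles. Any pass whose second step finds $k$ positive correlations outputs a basis of $\mathcal A_0$, so the next pass outputs $\mathbf A$. Like the original theorem, this concerns contexts of fixed length, and not the exponentially smoothed contexts used in the experiments of [1].

## Footnotes

¹ This outline follows the main text of [1]. We have not made a line-by-line comparison with its supplement or with the proofs in the journal version [3].

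² In [1] the $h$ copies are described as stacked. We place them along the diagonal, which gives the word-by-word projection described there. A literal $hv\times k$ stack would add the word vectors together and leave the first CCA nothing to reduce.

## Supplementary Material: A Degenerate Fixed Point

This example serves only to show that "nondegenerate" cannot be deleted from Theorem 1.

**Proposition 1.** *There is an HMM satisfying Assumptions 1, 2 and 3, with $h=1$, $k=6$ and $v=7$, that has a fixed point whose column space differs from that of $\mathbf A$.*

*Proof.* **The model.** The six states form a tree. The edges $1c$, $2c$, $cd$ are crossed with probability $1/8$ in either direction, and the edges $d3$, $d4$ with probability $1/4$. Otherwise the chain stays where it is. Each state emits its own name, except that $d$ emits $d^+$ or $d^-$ by a fair coin. Functions of the state are thus also functions of the word.

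The symmetric matrix $8(I-T)$ has characteristic polynomial

$$\mu(\mu-1)(\mu-2)(\mu^3-11\mu^2+30\mu-12),$$

and the cubic has roots in $(0,1)$, $(3,4)$ and $(6,7)$. So $T$ has six distinct positive eigenvalues. One unit eigenfunction is $g\propto1_{\{1\}}-1_{\{2\}}$. Call the others $u_1,\dots,u_5$, with eigenvalues $\lambda_1>\dots>\lambda_5$. Complete them to an orthonormal basis of $\mathcal W$ with $b\propto1_{\{d^+\}}-1_{\{d^-\}}$, which is orthogonal to every function of the other words.

An eigenfunction $u$ with eigenvalue $\lambda$ has correlation $\lambda$ at lag one and $\lambda^2$ at lag two, and distinct eigenfunctions are orthogonal at all lags. Hence

$$P_{\mathcal L+\mathcal R}\,u(w_0)=\frac{\lambda}{1+\lambda^2}\big(u(w_{-1})+u(w_1)\big),$$

with squared norm $2\lambda^2/(1+\lambda^2)$. All three assumptions follow, and the columns of $\mathbf A$ are the six eigenfunctions.

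Take $\mathbf B=[u_1,\dots,u_5,b]$. As $h=1$, the first CCA discards nothing. The second is therefore between $\mathcal W$ and the fixed space $\mathcal S$ spanned by the $u_i(w_{\pm1})$ and $b(w_{\pm1})$. This pair has five distinct positive correlations, with word variates $u_1,\dots,u_5$, so the first five columns of $F_n(\mathbf B)$ tend to these. It remains to show that the sixth column becomes orthogonal to $g$, for then it tends to $\pm b$.

We use two almost sure estimates. By the law of the iterated logarithm for finite Markov chains, sample inner products of fixed functions are within $O(\epsilon)$ of their limits, where $\epsilon^2=(\log n)/n$. Also, a walk on a tree crosses each edge equally often in the two directions, up to one crossing. So for functions $f,f'$ of the state,

$$\langle f(w_{-1})-f(w_1),\,f'(w_0)\rangle_n=O(1/n).\tag{5}$$

**A nearly uncorrelated direction close to $g$.** The matrix $\langle u_i(w_{-1}),u_j(w_0)\rangle_n$ tends to $\mathrm{diag}(\lambda_i)$. Hence there is $g_n=g+\sum_i\alpha_iu_i$, with $\alpha_i=O(\epsilon)$, such that $g_n(w_0)$ is orthogonal in the sample to every $u_i(w_{-1})$. By (5), its inner products with the $u_i(w_1)$ are $O(1/n)$. States 1 and 2 are not adjacent to $d$, so $g(w_0)b(w_{\pm1})=0$, and the inner products of $g_n(w_0)$ with $b(w_{\pm1})$ are $O(\epsilon^2)$. Thus

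$$\|P^n_{\mathcal S}\,g_n(w_0)\|_n=O(\epsilon^2).\tag{6}$$

**A lower bound on the sixth correlation.** For $j\in\{c,3,4\}$ let $z_j=1_{\{j\}}(w_{-1})-1_{\{j\}}(w_1)$, which lies in $\mathcal S$ because $1_{\{j\}}$ is a combination of the $u_i$. Put $Z_j=n\langle z_j,b(w_0)\rangle_n$.

Condition on the states, and on all coins except those at the centers of windows with states $(j,d,d)$ for these three $j$. The $Z_j$ become independent, and each is a shifted multiple of a sum of $\Theta(n)$ fair signs. The conditional probability that all three satisfy $|Z_j|\le n^{1/8}$ is therefore $O\big((n^{1/8-1/2})^3\big)=O(n^{-9/8})$. By the Borel–Cantelli lemma, applied given the states, for every large $n$ some $j$ has $|Z_j|>n^{1/8}$.

For that $j$, form the $6\times6$ matrix of sample inner products of $u_1(w_{-1}),\dots,u_5(w_{-1}),z_j$ with $u_1(w_0),\dots,u_5(w_0),b(w_0)$. Its entries are bounded and its leading $5\times5$ block tends to $\mathrm{diag}(\lambda_i)$. By (5), its last row is $(O(1/n),\dots,O(1/n),Z_j/n)$. So its absolute determinant is $\Omega(n^{-7/8})$, and hence so are its least singular value and the sixth sample correlation of $(\mathcal S,\mathcal W)$.

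By (6), the component of $g_n$ along the sixth word variate is then $O(\epsilon^2n^{7/8})$, which tends to zero. Since $g_n\to g$, that variate tends to $\pm b$. Hence $F_n(\mathbf B)\approx\mathbf B$, while $b$ is orthogonal to every column of $\mathbf A$. ∎
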